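\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{The Optimal Amount of Sample Reuse in Shapley Value Estimation\\ with Noisy Utilities}
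\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimating the Shapley value (SV) of $N$ data points requires many training runs. The main way to save runs has been to reuse each one for all $N$ points, which achieves $\ell_2$-error $\eps$ with $O(N/\eps^2)$ runs. We determine how much reuse is best when more data helps up to fluctuations of size $\sigma$, such as those caused by stochastic training. We give an unbiased estimator that shares an evaluation among only about $\sigma N$ adaptively chosen points and needs $\widetilde O((1+\sigma N)/\eps^2)$ runs. We then prove that $\widetilde\Omega(\sigma N/\eps^2)$ runs are necessary for every adaptive estimator, at accuracies that resolve individual values. The cost is therefore proportional to the standard deviation of the noise, and not to its variance. This remains true for independent Gaussian noise and utilities that are monotone outside a negligible fraction of coalitions. As a consequence, the variance an estimator incurs from the game and the variance it incurs from training noise cannot be minimized together: their coefficients have product $\widetilde\Omega(N^2)$, and our estimator attains the whole trade-off.
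\end{abstract}

\section{Introduction}

Data valuation asks how the performance of a trained model should be credited to its training points. The Shapley value (SV) is the standard answer \citep{shapley1953,ghorbani2019,jia2019}. It is defined through the performance of models trained on subsets of the data, so the cost of an estimator is measured in training runs.

Much of the progress on this cost has come from \emph{sample reuse}. Permutation sampling \citep{castro2009} uses each run for two data points. The Group Testing-based estimator of \citet{jia2019} uses each run for all $N$ points, and needs $\widetilde O(N/\eps^2)$ runs for $\ell_2$-error $\eps$.\footnote{$\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide factors polylogarithmic in $N$ and in the number of runs.} \citet{wang2023note} refined its analysis and observed that most of its samples are ineffective for a given point. They asked whether maximal reuse is possible. They also noted that the estimator does not visibly beat permutation sampling in experiments, because marginal contributions have low variance. Later estimators do reuse every sample for every point \citep{kolpaczki2024,li2024,chen2025}, and the best guarantee for bounded utilities is now $O(N\eps^{-2}\log(1/\delta))$ \citep{li2026}.

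This leaves a tension unresolved. Comparing nearby coalitions cancels the variation of the game, but it exposes the estimate to the randomness of training, which is a serious source of error \citep{wang2023banzhaf}. Reuse averages the training noise away, but it charges the variation caused by each point to all the others. Can one estimator have both advantages? If not, how much reuse is best?

We answer these questions for utilities whose learning curve, along a random order of the data, is within $\sigma$ of a nondecreasing curve. The deviations may be random or systematic, and every bounded utility has this property for some $\sigma\le 1/2$. We show that the sample complexity is
\[
\widetilde\Theta\!\left(\sigma N/\eps^2\right)
\]
when $\sigma\ge 2/N$ and $\eps$ is small enough to resolve individual values (Corollary~\ref{cor:minimax}). It is attained by sharing an evaluation among about $\sigma N$ points. Up to logarithmic factors, this improves on maximal reuse by a factor $1/\sigma$ and on permutation sampling by a factor $\sigma N+1/\sigma$; see Table~\ref{tab:rates}.

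The main result is the lower bound, and its linear dependence on $\sigma$ may be unexpected. A noiseless monotone game costs $\widetilde O(1/\eps^2)$ runs, by bisection. An additive game with noise costs $O(N+\sigma^2N/\eps^2)$ runs, by an orthogonal design. One might therefore hope for $(1+\sigma^2N)/\eps^2$ in general. At $\sigma=N^{-1/2}$ and $\eps\le N^{-1/2}$, each of the two difficulties alone costs $\widetilde O(1/\eps^2)$. We prove that together they cost $\widetilde\Omega(\sqrt N/\eps^2)$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Estimator & Points sharing an evaluation & $T\times$ mean squared error\\
\midrule
Permutation sampling & $2$ & $N+\sigma^2N^2$\\
Group testing and its successors & $N$ & $N$\\
Algorithm~\ref{alg:block}, block length $R$ & $R$ & $R+\sigma^2N^2/R$\\
Algorithm~\ref{alg:block}, best block length & $\sigma N$ & $\sigma N$\\
Lower bound for all estimators & any & $\sigma N$\\
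\bottomrule
\end{tabular}
\caption{Worst-case error from $T\ge N^2$ evaluations of a $\sigma$-monotone utility, for $2/N\le\sigma\le1$ and up to logarithmic factors.}
\label{tab:rates}
\end{table}

Earlier work has exploited other kinds of structure. \citet{jia2019} and \citet{lin2022} obtain savings when the values are sparse. Regression estimators have guarantees in terms of the residual of an additive fit or a learned surrogate \citep{musco2025,chen2025,witter2025}; the additive residual is of constant order even for simple monotone games. \citet{rundel2026} choose coalitions adaptively under a Gaussian process model. \citet{uribarri2026} prove lower bounds for exact computation on games of bounded interaction order. To our knowledge, neither the rate above nor the trade-off behind it was known.

\section{Background}

We first fix the evaluation model and the class of utilities.

\paragraph{Data Valuation with Stochastic Training.}
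Let $\I=\{1,\dots,N\}$ index the data points, which we also call players. An \emph{evaluation} of a coalition $S\subseteq\I$ trains a model on $S$ and returns a real score $Y(S)$. Its distribution depends only on $S$, and different evaluations use independent randomness. The \emph{utility} is the expected score $U(S)=\E Y(S)$, and we assume $U(S)\in[0,1]$. Deterministic training is the case $Y=U$. An estimator may choose each coalition after seeing all earlier scores.

\paragraph{The Shapley Value.}
Let $\pi=(\pi_1,\dots,\pi_N)$ be a uniformly random order of $\I$, and let $S_k=\{\pi_1,\dots,\pi_k\}$. The SV of player $i$ is her expected marginal contribution:
\begin{equation}\label{eq:sv}
\phi_i(U)=\E\sum_{k=1}^N \one[\pi_k=i]\,\big(U(S_k)-U(S_{k-1})\big).
\end{equation}
The same formula applies to any real-valued game. The map $U\mapsto\phi(U)$ is linear and symmetric in the players, and $\sum_i\phi_i(U)=U(\I)-U(\emptyset)$. We write $\norm{\cdot}$ for the $\ell_2$-norm. An estimate $\widehat\phi$ is an \emph{$(\eps,\delta)$-approximation} if $\Pr[\|\widehat\phi-\phi(U)\|\le\eps]\ge1-\delta$. The equal split of a unit of utility has norm $N^{-1/2}$. Resolving values of the average size $1/N$ thus calls for $\eps$ below $N^{-1/2}$.

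\paragraph{Learning Curves.}
A game $M$ is \emph{monotone} if $M(S)\le M(S')$ whenever $S\subseteq S'$. Trained models are rarely monotone in this strict sense, so we use a weaker notion.

\begin{definition}\label{def:mono}
A utility, together with its evaluation noise, is \emph{$\sigma$-monotone} if for each order $\pi$ there are numbers $0\le g_0^\pi\le\dots\le g_N^\pi\le1$ such that
\[
\E\big(Y(S_k)-g_k^\pi\big)^2\le\sigma^2\qquad\text{for }k=0,\dots,N.
\]
The expectation is over the order and the evaluation.
\end{definition}

A monotone utility with training noise of variance at most $\sigma^2$ is $\sigma$-monotone. So is a deterministic utility within $\sigma$ of a monotone one, which may have many harmful points. Any utility with scores in $[0,1]$ is $\frac12$-monotone, by taking $g\equiv\frac12$. The curves $g^\pi$ are not known to the estimator.

\section{An SV Estimator with Partial Sample Reuse}

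Our estimator cuts a random order into $m$ blocks, selects one block, and applies sample reuse inside that block only. For the last step we use the standard identity behind unbiased KernelSHAP and its relatives \citep{covert2021,li2024,li2026}.

\begin{lemma}\label{lem:reuse}
Let $V$ be a game on a set $P$ of $\ell\ge1$ players. For $A\subseteq P$ put
\[
w_P(A)=\frac{\one_A}{|A|}-\frac{\one_{P\setminus A}}{\ell-|A|},
\]
where a term is omitted if its set is empty. Let $A_r$ be a uniformly random $r$-subset of $P$. For every constant $\alpha$,
\[
\phi(V)=\sum_{r=0}^{\ell}\E\big[(V(A_r)-\alpha)\,w_P(A_r)\big].
\]
The norm $\rho_{\ell,r}=\norm{w_P(A_r)}$ depends only on $\ell$ and $r$, and $Z_\ell:=\sum_{r=0}^\ell\rho_{\ell,r}\le4\sqrt\ell$.
\end{lemma}

\begin{proof}
A given $r$-set $A$ is a prefix of the order with probability $1/\binom{\ell}{r}$. In that event, each $i\in A$ is its last element with probability $1/r$, and each $i\notin A$ comes next with probability $1/(\ell-r)$. Collecting the coefficients of $V(A)$ in \eqref{eq:sv} gives the identity for $\alpha=0$. Subtracting a constant from $V$ changes no marginal contribution. Finally, $\rho_{\ell,r}^2=1/r+1/(\ell-r)$, with the same omissions. Hence $Z_\ell\le2\sum_{r=1}^\ell r^{-1/2}\le4\sqrt\ell$.
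\end{proof}

Suppose the learning curve rises by $\Delta_j$ across block $j$, and let $R=N/m$. Applied inside that block, Lemma~\ref{lem:reuse} yields an estimate with second moment of order $R(\Delta_j^2+\sigma^2)$. We would like to select the block with probability about $\Delta_j+1/m$, since
\[
\sum_{j=1}^m\frac{R(\Delta_j^2+\sigma^2)}{\Delta_j+1/m}\le R+\frac{\sigma^2N^2}{R}.
\]
Algorithm~\ref{alg:block} does this by randomized bisection. Bisecting a monotone chain is folklore, and noisy versions have been studied at length \citep{karp2007}. Here no comparison has to be correct. The algorithm knows the probability with which it reached its block and divides by it, so noise affects only the variance.

\begin{algorithm}[t]
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\Input{Access to evaluations $Y(\cdot)$; a number of blocks $m=2^D\le N$.}
\Output{One unbiased sample $X\in\R^N$ of the SV.}
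Draw a uniformly random order with prefixes $S_0,\dots,S_N$. Let $k_j\leftarrow\lfloor jN/m\rfloor$ for $j=0,\dots,m$.

$(a,b,\alpha,\beta)\leftarrow(0,m,0,1)$.

\While{$b-a>1$}{
$c\leftarrow(a+b)/2$. Evaluate $S_{k_c}$, and let $y$ be the score clipped to $[\alpha,\beta]$.

With probability $\dfrac{y-\alpha+(c-a)/m}{\beta-\alpha+(b-a)/m}$ set $(b,\beta)\leftarrow(c,y)$; otherwise set $(a,\alpha)\leftarrow(c,y)$.
}
$p\leftarrow(\beta-\alpha+1/m)/2$, \quad $P\leftarrow S_{k_b}\setminus S_{k_a}$, \quad $\ell\leftarrow|P|$.

Draw $r\in\{0,\dots,\ell\}$ with probability $q_{\ell,r}=\rho_{\ell,r}/Z_\ell$. Make a new evaluation $Y$ of $S_{k_a+r}$.

Return $X\leftarrow\dfrac{Y-\alpha}{p\,q_{\ell,r}}\;w_P(S_{k_a+r}\setminus S_{k_a})$, with zeros outside $P$.
\caption{SV Estimation with Partial Sample Reuse.}
\label{alg:block}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:block} makes $D+1$ evaluations and satisfies $\E X=\phi(U)$ for every utility. If the utility is $\sigma$-monotone, then with $R=N/m$,
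\begin{equation}\label{eq:second}
\E\norm{X}^2\le192\left(R+(D+1)\frac{\sigma^2N^2}{R}\right).
\end{equation}
Consequently, for $\sigma\in[0,1]$ and $\eps\le1$, an $(\eps,\delta)$-approximation can be computed with
\[
T=O\!\left(\frac{1+\sigma N}{\eps^2}\,\log^2\!\big(2\min\{N,1/\sigma\}\big)\,\log\frac2\delta\right)
\]
evaluations, by taking $m$ to be the largest power of two not exceeding $\min\{N,1/\sigma\}$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Since $\sigma\log^2(2/\sigma)$ is bounded, the guarantee is never worse than $O(N\eps^{-2}\log(2/\delta))$. For $m=1$ the algorithm is a maximal reuse estimator. For $m=N$ it samples single players along a permutation. A poor choice of $m$ increases the variance but introduces no bias.

\section{A Matching Lower Bound}

We now show that no estimator does substantially better. The bound holds for a small subclass of the utilities in Definition~\ref{def:mono}, with the most benign noise.

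\begin{definition}
A utility $U:2^\I\to[0,1]$ is \emph{nearly monotone} if there is a monotone $M:2^\I\to[0,1]$ such that, for every $k$, $U$ and $M$ differ on at most an $N^{-10}$ fraction of the coalitions of size $k$.
\end{definition}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $1/N\le\sigma\le1$ and $1\le T\le e^{cN}$. Suppose each evaluation returns $U(S)$ plus independent $\mathcal N(0,\sigma^2)$ noise. For every randomized adaptive estimator that makes at most $T$ evaluations, there is a nearly monotone $U$ such that, with probability at least $1/2$,
\[
\big\|\widehat\phi-\phi(U)\big\|^2\ge\frac{c}{\log^{10}(NT)}\,\min\left\{\frac{\sigma N}{T},\ \frac1N\right\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix $a>1/2$, and let $N$ be sufficiently large. For $2/N\le\sigma\le1$ and $N^{-a}\le\eps\le N^{-1/2}\log^{-6}N$, the number of evaluations needed to obtain an $(\eps,1/3)$-approximation for every $\sigma$-monotone utility is $\widetilde\Theta(\sigma N/\eps^2)$.
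\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. A nearly monotone utility with noise of standard deviation $\sigma/2$ is $\sigma$-monotone: take $g_k^\pi=M(S_k)$ and use $\sigma^2/4+N^{-10}\le\sigma^2$. For the lower bound we may assume $T\le N^{2a+1}$, so that $\log(NT)=O(\log N)$. Apply Theorem~\ref{thm:lower} at noise level $\sigma/2$. Since $\eps^2=o(1/(N\log^{10}N))$, a successful estimator must have $\eps^2=\Omega(\sigma N/(T\log^{10}N))$.
\end{proof}

The proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}. We describe its ideas here.

\paragraph{Why the rate is linear in $\sigma$.}
Hide a weak additive signal under a monotone game that climbs in about $1/\sigma$ random jumps of height $\sigma$. The noise masks each jump, yet together the jumps have variance $\sigma$. Now compare two coalitions that differ in $d$ players. The comparison involves $d$ coefficients of the signal, and its disturbance has variance about $\sigma d/N+\sigma^2$. At every distance $d$, the ratio of these two quantities is at most $N/\sigma$. This suggests that $T$ evaluations provide total Fisher information $TN/\sigma$ about $N$ coefficients, which leaves a squared error of $\sigma N/T$.

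\paragraph{Handling adaptive estimators.}
This calculation is not a proof, because an estimator can locate the jumps and travel around them. We therefore superimpose jumps of many heights and many spatial scales. Each jump is triggered when the coalition contains a random tuple of players, as in the random monotone formulas of \citet{talagrand1996} and their use in monotonicity testing \citep{belovs2016}. For any fixed list of coalitions, a chaining argument shows that a change in the signal can be imitated by a small change in the jump heights. The failure probability of this step is exponentially small in $T$. It therefore survives a union bound over everything the estimator could have observed, in the manner of description-length arguments in adaptive data analysis \citep{dwork2015}.

\section{The Price of Sample Reuse}

The error of a Monte Carlo estimator typically has the form $(A_0+A_1\sigma^2)/T$. The coefficient $A_0$ measures the variance due to the game, and $A_1$ measures the sensitivity to training noise. Theorem~\ref{thm:lower} constrains the two jointly.

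\begin{corollary}\label{cor:tradeoff}
Let $N\ge N_0$, $N^2\le T\le e^{cN}$ and $0<A_0\le A_1\le N^2A_0$. Suppose an estimator with $T$ evaluations has mean squared error at most $(A_0+A_1\sigma^2)/T$ for all nearly monotone utilities and all Gaussian noise levels $\sigma\in[1/N,1]$. Then
\[
A_0A_1=\Omega\big(N^2/\log^{20}(NT)\big).
\]
Conversely, averaging Algorithm~\ref{alg:block} with $R=N/m$ achieves $A_0=O(R\log N)$ and $A_1=O((N^2/R)\log^2N)$.
\end{corollary}

\begin{proof}
Take $\sigma=\sqrt{A_0/A_1}$. Since $\sigma N/T\le1/N$, Theorem~\ref{thm:lower} gives $2A_0\ge c\,\sigma N/(2\log^{10}(NT))$, which is the first claim. The second follows from \eqref{eq:second} with $\sigma^2+N^{-10}$ in place of $\sigma^2$.
\end{proof}

Thus an estimator with the noise sensitivity of maximal reuse, $A_1=\widetilde O(N)$, must have $A_0=\widetilde\Omega(N)$. Neither adaptive sampling nor a learned surrogate can avoid this. For the usual unbiased estimators, the loss already appears on a very simple game.

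\begin{proposition}\label{prop:maxreuse}
Fix positive probabilities $q_1,\dots,q_{N-1}$ and baselines $\alpha_1,\dots,\alpha_{N-1}$. Draw a size $k$ from $q$ and a uniformly random $k$-set $S$, and let
\[
X=\frac{U(\I)-U(\emptyset)}{N}\,\one+\frac{U(S)-\alpha_k}{q_k}\,w_\I(S).
\]
On the noiseless monotone game $U(S)=\one[1\in S]$, we have $\E\norm{X-\phi(U)}^2\ge N-3$.
\end{proposition}

\begin{proof}
Given $k$, the variance of $U(S)$ is $k(N-k)/N^2$, and $\norm{w_\I(S)}^2=N/(k(N-k))$. The random part of $X$ therefore has second moment at least $\frac1N\sum_k1/q_k\ge(N-1)^2/N$. For $0<k<N$ the vector $w_\I(S)$ has mean zero, so Lemma~\ref{lem:reuse} gives $\E X=\phi(U)$. The mean of the random part is thus $\one_{\{1\}}-\one/N$, whose norm is at most $1$.
\end{proof}

\begin{remark}
On a $\sigma$-monotone utility, one permutation costs $N+1$ evaluations and has second moment $\sum_k\E(Y(S_k)-Y(S_{k-1}))^2\le3(1+2\sigma^2N)$. On a noiseless majority game its variance is $1-1/N$. Permutation sampling and maximal reuse therefore both have $A_0=\Theta(N)$, and their worst-case errors on this class separate only when $\sigma\gg N^{-1/2}$. This is consistent with the experiments discussed by \citet{wang2023note}. At the crossover $\sigma=N^{-1/2}$, both methods are a factor $\widetilde\Theta(\sqrt N)$ away from the optimum.
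\end{remark}

\section{Conclusion}

For utilities that are monotone up to fluctuations of size $\sigma$, the optimal estimator reuses an evaluation for about $\sigma N$ data points, and the sample complexity is $\widetilde\Theta(\sigma N/\eps^2)$. Our two bounds differ by logarithmic factors, so they identify the polynomial rate but not practical constants. They are shown to match only for $\eps$ below $N^{-1/2}$. Finally, the hard utilities violate monotonicity on a tiny fraction of coalitions, and the proof uses this freedom. Whether exact monotonicity on every coalition allows a better dependence on $\sigma$ remains open.

\newpage
\appendix

\section{Proofs}

\subsection{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

Block $j\in\{1,\dots,m\}$ consists of the players $P_j=S_{k_j}\setminus S_{k_{j-1}}$. Its size $\ell_j$ satisfies $1\le\ell_j\le2R$. For the analysis, draw in advance an evaluation $y_c$ of $S_{k_c}$ for each $0<c<m$. Also draw a separate evaluation $Y_{j,r}$ of $S_{k_{j-1}+r}$ for each $j$ and each $0\le r\le\ell_j$. The algorithm reads $D+1$ of these numbers.

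Let $\mathcal F$ be generated by the sets $S_{k_c}$ and the scores $y_c$. These determine the interval $[\alpha_j,\beta_j]$ that the algorithm holds if it ends in block $j$. The intervals tile $[0,1]$, so $\sum_j(\beta_j-\alpha_j)=1$. The branching probabilities telescope. Given all the numbers drawn in advance, block $j$ is therefore reached with probability
\[
p_j=\tfrac12(\beta_j-\alpha_j+1/m).
\]

\paragraph{Unbiasedness.}
Given $\mathcal F$, the order within each block is uniform and $\alpha_j$ is constant. Define the game $V_j(A)=U(S_{k_{j-1}}\cup A)$ on $P_j$. The factor $p_jq_{\ell_j,r}$ in the output cancels the probability of selecting $(j,r)$. Lemma~\ref{lem:reuse} then gives $\E[X\mid\mathcal F]=\sum_j\phi(V_j)$, with each vector extended by zeros. For $i\in P_j$, the number $\phi_i(V_j)$ is the conditional expectation, given $\mathcal F$, of the marginal contribution of $i$ along $\pi$. Hence $\E X=\phi(U)$.

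\paragraph{Second moment.}
Write $g=g^\pi$. Let $e_j$ be the largest value of $|y_c-g_{k_c}|$ among the $D$ midpoints $c$ on the path to block $j$, with $e_j=0$ if $D=0$. These midpoints are deterministic, so $\E e_j^2\le D\sigma^2$. Along this path the algorithm maintains
\[
\alpha\le g_{k_a}+e_j,\qquad\beta\ge g_{k_b}-e_j.
\]
Both inequalities hold initially. On a move to the left, the new $\beta$ is at least $\min\{y_c,\beta\}\ge g_{k_c}-e_j$, because $g$ is nondecreasing. A move to the right is symmetric.

It follows that $g_k\in[\alpha_j-e_j,\beta_j+e_j]$ for $k_{j-1}\le k\le k_j$. With $k=k_{j-1}+r$, we obtain
\[
|Y_{j,r}-\alpha_j|\le(\beta_j-\alpha_j)+e_j+|Y_{j,r}-g_k|.
\]
Since $2p_j\ge\max\{\beta_j-\alpha_j,1/m\}$,
\[
\E\frac{(Y_{j,r}-\alpha_j)^2}{p_j}\le6\,\E(\beta_j-\alpha_j)+6m(D+1)\sigma^2.
\]
We have $\rho_{\ell,r}^2/q_{\ell,r}=Z_\ell^2q_{\ell,r}$ and $Z_{\ell_j}^2\le32R$. Therefore
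\[
\E\norm{X}^2=\sum_{j=1}^mZ_{\ell_j}^2\sum_{r=0}^{\ell_j}q_{\ell_j,r}\,\E\frac{(Y_{j,r}-\alpha_j)^2}{p_j}\le192R\big(1+m^2(D+1)\sigma^2\big).
\]
This is \eqref{eq:second}.

\paragraph{Sample complexity.}
For the stated choice of $m$, we have $R\le2\max\{1,\sigma N\}$ and $\sigma^2N^2/R\le\sigma N$. By Chebyshev's inequality, the mean of $O((D+1)(1+\sigma N)/\eps^2)$ samples is within $\eps/3$ of $\phi(U)$ with probability at least $3/4$. Compute $O(\log(2/\delta))$ independent means. With probability at least $1-\delta$, more than half of them are this accurate. In that event some mean is within $2\eps/3$ of more than half of the means, and any such mean is within $\eps$ of $\phi(U)$. Output one. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

Set
\[
L=\lceil40\ln(NT)\rceil,\qquad\Lambda=\sqrt{2L}.
\]
Choose $c$ small enough and $N_0$ large enough that $L\le N/54$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Terms $o(1)$ vanish as $N\to\infty$, uniformly in $\sigma$ and $T$. We repeatedly use $e^{-L}\le(NT)^{-40}$. We may assume that the estimator makes exactly $T$ evaluations.

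We construct a random utility on which the estimator fails with probability $1-o(1)$.

\subsubsection{The random utility}

\paragraph{Families.}
Let $W_0$ be the least power of two that is at least $8L$. Let $W_1$ be the least power of two that is at least $\max\{W_0,1/\sigma\}$. Then
\[
W_0<16L,\qquad1/\sigma\le W_1\le16L/\sigma.
\]
A \emph{width} is a power of two $W$ with $W_0\le W\le W_1$. A \emph{load} is a power of two $Q$ with $1\le Q<2T$. A \emph{family} is a pair $F=(W,Q)$. There are at most $L$ widths and at most $L^2$ families. Put
\[
\mu_F=LQW_1/W,\qquad\text{so that}\quad L\le\mu_F\le2LNT.
\]

\paragraph{Keys.}
Call a size, or a coalition of that size, \emph{central} if it lies in $[N/3,2N/3]$. The \emph{band} of a central coalition $S$ at width $W$ is
\[
b_W(S)=\lfloor W|S|/N\rfloor\in\{0,\dots,W-1\}.
\]
Let $s_{W,b}$ be the least central size in band $b$. Sizes in one band differ by less than $N/W$, so
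\[
\lambda_W(S):=\big(|S|/s_{W,b_W(S)}\big)^W\in[1,e^3].
\]
A \emph{key} is a triple $\kappa=(W,b,C)$, where $b$ is a band containing a central size and $C\in\I^W$ is a tuple, with repetitions allowed. A central coalition $S$ \emph{matches} $\kappa$ if $b_W(S)=b$ and every entry of $C$ belongs to $S$. Thus $S$ matches exactly $|S|^W$ keys of width $W$.

\paragraph{Terms.}
For each family $F=(W,Q)$ and each key $(W,b,C)$, independently create a Poisson number of \emph{terms} of $F$ carrying that key, with mean $\mu_Fs_{W,b}^{-W}$. Let $\cP$ denote the resulting finite collection. A coalition matches a term if it matches its key. The number of terms of $F$ matched by a central $S$ is Poisson with mean $\mu_F\lambda_W(S)\le e^3\mu_F$. Call $S$ \emph{crowded} if this number exceeds $60\mu_F$ for some $F$. A Poisson variable $n$ of mean $\nu$ satisfies $\E2^n=e^\nu$, so
\begin{equation}\label{eq:crowded}
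\Pr[S\text{ is crowded}]\le\sum_Fe^{e^3\mu_F}2^{-60\mu_F}\le L^2e^{-L}.
\end{equation}
Call a coalition \emph{regular} if it is central and not crowded.

\paragraph{Three games.}
Draw independent standard Gaussians $\theta_i$ for the players and $\xi_\omega$ for the terms $\omega$. For a central $S$, define
\begin{align}
f_F(S)&=\frac1{120\mu_F}\sum_{\substack{\omega\in F\\ S\text{ matches }\omega}}\left(1+\frac{\xi_\omega}{\Lambda\lambda_W(S)}\right),\label{eq:f}\\
\Gamma(S)&=\frac1{8N}\sum_{i\in S}\left(4+\frac{\theta_i}{\Lambda}\right)+\frac1{8L^2}\sum_{F=(W,Q)}\frac{b_W(S)+f_F(S)}{W}.\label{eq:Gamma}
\end{align}
We define games $G$, $M$ and $U$. All three equal $0$ for $|S|<N/3$ and $1$ for $|S|>2N/3$. On central coalitions they are as follows.
\begin{itemize}
\item $G(S)=\Gamma(S)$ if $S$ is regular, and $G(S)=0$ if $S$ is crowded.
\item $M(S)$ is obtained from \eqref{eq:f} and \eqref{eq:Gamma} by clipping every Gaussian to $[-\Lambda,\Lambda]$ and then replacing each $f_F$ by $\min\{1,f_F\}$.
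\item $U(S)=M(S)$ if $S$ is regular, and $U(S)=0$ if $S$ is crowded.
\end{itemize}
The hard utility is $U$. The game $G$ is its unclipped counterpart, which is affine in $(\theta,\xi)$ once $\cP$ is fixed. In $G(S)$, for regular $S$, the coefficient of $\theta_i$ for $i\in S$ and the coefficient of $\xi_\omega$ for a matched term $\omega\in F$ are, respectively,
\[
\tau:=\frac1{8N\Lambda}\qquad\text{and}\qquad\frac{\gamma_F}{\lambda_W(S)},\quad\text{where }\gamma_F:=\frac1{960L^2\Lambda W\mu_F}.
\]
After clipping, each summand in \eqref{eq:f} lies in $[0,2]$. Hence the cap at $1$ has no effect on a regular coalition. In particular, $U(S)=G(S)$ for regular $S$ whenever the Gaussians appearing in $G(S)$ all lie in $[-\Lambda,\Lambda]$.

\begin{lemma}\label{lem:near}
The game $M$ is monotone with values in $[0,1]$. With probability $1-o(1)$, the utility $U$ is nearly monotone.
\end{lemma}

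\begin{proof}
Throughout this proof the Gaussians are clipped. On central coalitions, the first part of $M$ lies in $[0,5/8]$ and the second in $[0,1/8]$. It remains to compare central coalitions $S$ and $S'=S\cup\{i\}$. The first part increases by at least $3/(8N)$.

Fix a family. If the band changes, then $b_W+\min\{1,f_F\}$ does not decrease. Otherwise put
\[
\varrho=\frac{\lambda_W(S)}{\lambda_W(S')}=\left(\frac{|S|}{|S|+1}\right)^W\ge1-\frac{3W}{N}.
\]
Every term matched by $S$ is matched by $S'$, and its summand changes from $h$ to $(1-\varrho)+\varrho h\ge\varrho h$. Newly matched terms contribute nonnegative amounts. Thus $f_F(S')\ge\varrho f_F(S)$, and $\min\{1,f_F\}$ decreases by at most $3W/N$. Summing over families, the second part of $M$ decreases by at most $3/(8N)$. So $M$ is monotone.

The games $U$ and $M$ differ only on crowded coalitions. By \eqref{eq:crowded}, Markov's inequality and a union bound over sizes, the probability that $U$ is not nearly monotone is at most $N^{11}L^2e^{-L}=o(1)$.
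\end{proof}

The next lemma shows that the jump heights have almost no effect on the SV.

\begin{lemma}\label{lem:value}
Let $\Pi$ be the orthogonal projection onto $\one^\perp$. There are a vector $\phi^0$ depending only on $\cP$ and a constant $a_N\ge1/4$ such that
\[
\E\norm{\phi(U)-\phi^0-a_N\Pi(\tau\theta)}=O\big(Ne^{-L/2}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sv}, every game $V$ satisfies
\begin{equation}\label{eq:crude}
\norm{\phi(V)}\le\norm{\phi(V)}_1\le2\sum_{k=0}^N\E_\pi|V(S_k)|.
\end{equation}
Write $G=G^0+G^\theta+G^\xi$, where $G^0$ depends only on $\cP$ and the other two parts are linear in $\theta$ and $\xi$. Put $\phi^0=\phi(G^0)$.

\emph{Clipping.} On a regular coalition, the coefficients of the Gaussians sum to at most $1$. Also $\E(|\theta_1|-\Lambda)_+\le e^{-L}$. Hence $\E|U(S)-G(S)|\le e^{-L}$ for every $S$, and \eqref{eq:crude} gives $\E\norm{\phi(U-G)}=O(Ne^{-L})$.

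\emph{The signal.} Let $V^\theta(S)=\one[S\text{ is central}]\sum_{i\in S}\tau\theta_i$. This game differs from $G^\theta$ only on crowded coalitions, and $\theta$ is independent of $\cP$. By \eqref{eq:crowded} and \eqref{eq:crude}, $\E\|\phi(V^\theta-G^\theta)\|=O(NL^2e^{-L})$.

In the game $S\mapsto\one[S\text{ is central}]\,\one[i\in S]$, the value of player $i$ is the fraction $\nu\ge1/4$ of the sizes $1,\dots,N$ that are central. The values sum to zero, so each other player has value $-\nu/(N-1)$. By linearity, $\phi(V^\theta)=a_N\Pi(\tau\theta)$ with $a_N=\nu N/(N-1)$.

\emph{The heights.} Write $G^\xi=\sum_\omega\xi_\omega V_\omega$. Given $\cP$, we have $\E\|\phi(G^\xi)\|^2=\sum_\omega\norm{\phi(V_\omega)}^2$. For a central size $k$, let $p_k(\omega)$ be the probability that a uniformly random $k$-set matches $\omega$. For $\omega\in F$, \eqref{eq:crude} and the Cauchy--Schwarz inequality give
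\[
\norm{\phi(V_\omega)}^2\le4\gamma_F^2N\sum_{k\text{ central}}p_k(\omega)^2.
\]
Let $S,S'$ be independent uniformly random $k$-sets, and let $b$ be their band. Exactly $|S\cap S'|^W$ keys of width $W$ are matched by both. Averaging over $\cP$,
\[
\E\sum_{\omega\in F}p_k(\omega)^2=\mu_Fs_{W,b}^{-W}\,\E|S\cap S'|^W\le e^3\mu_F\,\E\left(\frac{|S\cap S'|}{k}\right)^W.
\]
The intersection size is hypergeometric with mean at most $2k/3$. By Hoeffding's inequality, it exceeds $5k/6$ with probability at most $e^{-k/18}\le e^{-N/54}\le e^{-L}$. Also $(5/6)^W\le e^{-L}$, since $W\ge8L$. The last display is therefore at most $2e^3\mu_Fe^{-L}$. Since $\sum_F\gamma_F^2\mu_F\le1$, we conclude that $\E\|\phi(G^\xi)\|^2=O(N^2e^{-L})$.

Adding the three errors proves the lemma.
\end{proof}

\subsubsection{The information in a fixed list of coalitions}

Consider a list $A_1,\dots,A_n$ of central coalitions, with $n\le T$ and repetitions allowed. Let $\mathsf X$ be the $n\times N$ matrix with rows $x_t=\one_{A_t}$. Let $\mathsf B$ have one column for each term, with $\mathsf B_{t\omega}=\gamma_F/\lambda_W(A_t)$ if $A_t$ matches $\omega\in F$, and $\mathsf B_{t\omega}=0$ otherwise. Define
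\begin{equation}\label{eq:J}
\cJ=\operatorname{tr}\big(\mathsf X^\top(\sigma^2I+\mathsf B\mathsf B^\top)^{-1}\mathsf X\big)
=\min_{\mathsf H}\left\{\norm{\mathsf H}_{\mathrm F}^2+\sigma^{-2}\norm{\mathsf X-\mathsf B\mathsf H}_{\mathrm F}^2\right\}.
\end{equation}
The second expression is the ridge regression identity, applied to each column of $\mathsf X$. The matrix $\mathsf H$ has one row in $\R^N$ for each term. For the empty list, $\cJ=0$.

The following estimate is the core of the proof.

\begin{lemma}\label{lem:fixed}
There is an absolute constant $C_1$ such that, with $\cJ^*=C_1L^{10}NT/\sigma$, every fixed list satisfies
\[
\Pr_{\cP}\big[\text{all }A_t\text{ are regular and }\cJ>\cJ^*\big]\le e^{-LT}.
\]
\end{lemma}

We use two probabilistic tools.

\begin{lemma}[\citealp{finner1992}]\label{lem:finner}
Let $\Psi_1,\dots,\Psi_n$ be nonnegative functions of finitely many independent random variables. If each variable is an argument of at most $Q$ of the functions, then $\E\prod_t\Psi_t\le\prod_t(\E\Psi_t^Q)^{1/Q}$.
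\end{lemma}

\begin{lemma}\label{lem:poisson}
There is an absolute constant $c_0>0$ such that the following holds. Let $K$ be Poisson with mean $\nu\le e^3\mu$, where $\mu\ge1$. Let $v_1,v_2,\dots$ be i.i.d.\ vectors in the Euclidean unit ball, independent of $K$. Then $Z=\sum_{j\le K}v_j-\nu\,\E v_1$ satisfies
\[
\E\exp\big(c_0\norm{Z}^2\,\one[K\le60\mu]/\mu\big)\le2.
\]
\end{lemma}

\begin{proof}
We have $\norm Z\le\|\sum_{j\le K}(v_j-\E v_1)\|+|K-\nu|$. Given $K\ge1$, the first summand has mean at most $\sqrt K$. By the bounded differences inequality, it exceeds $\sqrt K+u$ with probability at most $e^{-u^2/(2K)}$. The second summand exceeds $u$ with probability at most $2e^{-u^2/(2(\nu+u))}$, and it is at most $60\mu$ on the event $K\le60\mu$. Hence
\[
\Pr\big[\norm Z\,\one[K\le60\mu]>u\big]\le C'e^{-c'u^2/\mu}\qquad(u\ge0)
\]
for absolute constants $C',c'>0$. Integrating this tail and taking $c_0$ small proves the claim.
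\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
We construct a suitable matrix $\mathsf H$ in \eqref{eq:J}.

\emph{Step 1: decomposing the coalitions across widths.} For a key $\kappa$, let $q(\kappa)$ be the number of indices $t$ for which $A_t$ matches $\kappa$. If $q(\kappa)\ge1$, let $z(\kappa)=x_t$ for the least such $t$. This first-match rule is in the spirit of the random partitions of \citet{calinescu2005}.

For $W>W_0$, the \emph{parent} of $\kappa=(W,b,C)$ is $\kappa^-=(W/2,\lfloor b/2\rfloor,C^-)$, where $C^-$ is the first half of $C$. A coalition that matches a key also matches its parent. For keys with $q(\kappa)\ge1$, define
\[
d(\kappa)=\begin{cases}z(\kappa)&\text{if }W=W_0,\\ z(\kappa)-z(\kappa^-)&\text{if }W>W_0,\end{cases}
\qquad
\bar d(\kappa)=d(\kappa)\,\one\big[\norm{d(\kappa)}^2\le18LN/W\big].
\]
These vectors depend on the list but not on $\cP$, and their norms are at most $\sqrt N$.

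Fix $t$ and draw a uniformly random tuple from $A_t^{W_1}$. Let $\kappa_W$ be the key formed by its first $W$ entries and the band $b_W(A_t)$. Then $\kappa_W$ is uniform among the width-$W$ keys matched by $A_t$, and $\kappa_{W/2}$ is its parent.

If $|A_t\setminus A_{t'}|>LN/W$, then $A_{t'}$ matches $\kappa_W$ with probability at most $(1-L/W)^W\le e^{-L}$. If $|A_t\setminus A_{t'}|\le LN/W$ and the two coalitions are in the same band, then
\[
\norm{x_t-x_{t'}}^2=2|A_t\setminus A_{t'}|+|A_{t'}|-|A_t|\le3LN/W.
\]
So, with probability at least $1-LTe^{-L}$, we have $\norm{x_t-z(\kappa_W)}^2\le3LN/W$ for all widths.

On this event no truncation occurs. For $W>W_0$ this is because $(\sqrt3+\sqrt6)^2<18$. For $W=W_0$ it is because $N\le18LN/W_0$. The sum $\sum_W\bar d(\kappa_W)$ then telescopes to $z(\kappa_{W_1})$. Outside the event, its distance from $x_t$ is at most $(L+1)\sqrt N$. By Jensen's inequality, the residual $r_t=x_t-\sum_W\E\,\bar d(\kappa_W)$ satisfies
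\begin{equation}\label{eq:residual}
\norm{r_t}^2\le3LN/W_1+LTe^{-L}(L+1)^2N\le4LN\sigma.
\end{equation}

\emph{Step 2: choosing $\mathsf H$.} Assign each key $\kappa$ of width $W$ with $q(\kappa)\ge1$ to the unique family $(W,Q)$ for which $Q/2<q(\kappa)\le Q$. Call a term of $F$ \emph{selected} if its key is assigned to $F$. For a selected term $\omega\in F$ with key $\kappa_\omega$, set
\[
\mathsf H_\omega=\bar d(\kappa_\omega)/(\gamma_F\mu_F).
\]
Set all other rows to zero. A selected row has squared norm at most
\[
\frac{18LN}{W}\,(960L^2\Lambda W)^2=O(L^6NW).
\]
Suppose all the $A_t$ are regular. They then have at most $60\mu_FT$ matches with terms of $F$ in total, and each selected term accounts for more than $Q/2$ of these matches. So $F$ has at most $120\mu_FT/Q=120LTW_1/W$ selected terms. Summing over families,
\begin{equation}\label{eq:Hnorm}
\norm{\mathsf H}_{\mathrm F}^2=O(L^9NTW_1)=O(L^{10}NT/\sigma).
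\end{equation}

\emph{Step 3: the approximation error.} Row $t$ of $\mathsf B\mathsf H$ equals $\sum_FD_{t,F}$, where
\[
D_{t,F}=\frac1{\mu_F\lambda_W(A_t)}\sum_{\substack{\omega\in F\text{ selected}\\ A_t\text{ matches }\omega}}\bar d(\kappa_\omega).
\]
For each key of width $W$ matched by $A_t$, the expected number of terms of $F$ carrying it is $\mu_F\lambda_W(A_t)|A_t|^{-W}$. Each such key is assigned to exactly one load. Hence $\sum_Q\E D_{t,(W,Q)}=\E\,\bar d(\kappa_W)$, and
\begin{equation}\label{eq:rowerror}
x_t-(\mathsf B\mathsf H)_t=r_t-\sum_F(D_{t,F}-\E D_{t,F}).
\end{equation}

Fix $F=(W,Q)$. Write
\[
D_{t,F}-\E D_{t,F}=\frac{\sqrt{18LN/W}}{\mu_F\lambda_W(A_t)}\,Z_t.
\]
Then $Z_t$ has the form in Lemma~\ref{lem:poisson} with $\mu=\mu_F$. Its Poisson count $K_t$ is the number of selected terms of $F$ matched by $A_t$. Put $\chi_t=\one[K_t\le60\mu_F]$.

The pair $(Z_t,\chi_t)$ is a function of the independent Poisson counts of those keys that are assigned to $F$ and matched by $A_t$. Each such count is used for at most $Q$ indices $t$. Lemmas~\ref{lem:finner} and~\ref{lem:poisson} give
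\[
\E\exp\left(\frac{c_0}{Q\mu_F}\sum_t\chi_t\norm{Z_t}^2\right)\le2^{n/Q}\le2^T.
\]
By Markov's inequality, $\sum_t\chi_t\norm{Z_t}^2\le3LTQ\mu_F/c_0$ except with probability $2^Te^{-3LT}$. A union bound makes this hold for all families except with probability at most $e^{-LT}$.

If it holds and all the $A_t$ are regular, then every $\chi_t$ equals $1$. Each family then satisfies
\[
\sum_t\norm{D_{t,F}-\E D_{t,F}}^2\le\frac{18LN}{W\mu_F^2}\cdot\frac{3LTQ\mu_F}{c_0}=\frac{54LNT}{c_0W_1}=O(LNT\sigma).
\]
There are at most $L^2$ families. By \eqref{eq:residual}, \eqref{eq:rowerror} and the triangle inequality,
\[
\norm{\mathsf X-\mathsf B\mathsf H}_{\mathrm F}^2=O(L^5NT\sigma).
\]
Substituting this bound and \eqref{eq:Hnorm} into \eqref{eq:J} proves the lemma.
\end{proof}

\subsubsection{Adaptive estimators}

Run the estimator twice, on $U$ and on $G$, with the same internal coins and the same evaluation noise. We call these the $U$-run and the $G$-run.

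\begin{lemma}\label{lem:adaptive}
With probability $1-o(1)$, the two runs are identical, and the list of regular coalitions that they evaluate satisfies $\cJ\le\cJ^*$.
\end{lemma}

\begin{proof}
Condition on $\cP$ and consider the $G$-run. A height $\xi_\omega$ has no influence on the run until an evaluated regular coalition first matches $\omega$. At that moment it is still a standard Gaussian, conditionally on the past. Each regular coalition matches at most $120L^3NT$ terms. The probability that some $\theta_i$, or some height encountered in this way, lies outside $[-\Lambda,\Lambda]$ is therefore at most
\[
(N+120L^3NT^2)\cdot2e^{-L}=o(1).
\]
Outside this event, $U$ and $G$ agree on every coalition evaluated in the $G$-run. By induction on the evaluations, the two runs coincide.

Now consider the $U$-run, and fix the estimator's coins. The vector of scores $y\in\R^T$ determines the list of evaluated coalitions. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$. Since $U$ takes values in $[0,1]$, the conditional density of $y$ given $(\cP,\theta,\xi)$ is at most $\prod_t\psi(y_t)$, where
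\[
\psi(u)=\sup_{v\in[0,1]}\varphi_\sigma(u-v),\qquad\int\psi=1+\frac1{\sigma\sqrt{2\pi}}\le N.
\]
For a fixed $y$, let $\mathcal E_y$ be the event that some sublist of the corresponding list consists of regular coalitions and has $\cJ>\cJ^*$. This event depends only on $\cP$. By Lemma~\ref{lem:fixed}, $\Pr[\mathcal E_y]\le2^Te^{-LT}$. The probability that $\mathcal E_y$ occurs for the scores actually observed is thus at most
\[
\int_{\R^T}\Pr[\mathcal E_y]\prod_t\psi(y_t)\,dy\le(2Ne^{-L})^T=o(1).\qedhere
\]
\end{proof}

\paragraph{Completing the proof.}
Consider the $G$-run, and condition on $\cP$, on the coins and on all the scores. Evaluations of coalitions that are not regular do not involve $(\theta,\xi)$. After subtracting $G^0$, the scores of the regular coalitions form the vector
\[
\mathsf X(\tau\theta)+\mathsf B\xi+\sigma\zeta,
\]
where $\zeta$ holds the standardized evaluation noises. Each coalition is a function of the coins and the earlier scores. The likelihood of $(\theta,\xi)$ is therefore the same as if the list had been fixed in advance. Integrating out $\xi$, the posterior law of $\tau\theta$ is Gaussian with precision matrix
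\[
\tau^{-2}I+\mathsf X^\top(\sigma^2I+\mathsf B\mathsf B^\top)^{-1}\mathsf X.
\]

Suppose $\cJ\le\cJ^*$. At least $N/2$ eigenvalues of the second summand are then at most $2\cJ^*/N$. Intersect the span of the corresponding eigenvectors with $\one^\perp$. This gives a subspace $E\subseteq\one^\perp$ of dimension at least $N/2-1$, on which the posterior variance in every unit direction is at least
\[
v=\big(\tau^{-2}+2\cJ^*/N\big)^{-1}=\big(128N^2L+2C_1L^{10}T/\sigma\big)^{-1}.
\]
A centered Gaussian vector gives at least as much mass to a centered ball as to any translate of that ball \citep{anderson1955}. Both $\widehat\phi$ and $\phi^0$ are fixed under our conditioning. Projecting onto $E$, we obtain
\[
\Pr\left[\big\|\widehat\phi-\phi^0-a_N\Pi(\tau\theta)\big\|^2\le a_N^2vN/4\ \Big|\ \cP,\text{ coins, scores}\right]\le\Pr\big[\chi^2_{\dim E}\le N/4\big]=o(1).
\]
By Lemma~\ref{lem:adaptive} and $a_N\ge1/4$, the output of the $U$-run thus satisfies
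\[
\big\|\widehat\phi-\phi^0-a_N\Pi(\tau\theta)\big\|\ge\sqrt{vN}/8
\]
with probability $1-o(1)$. Moreover,
\[
vN=\Omega\left(\min\left\{\frac1{NL},\ \frac{\sigma N}{L^{10}T}\right\}\right).
\]
Since $\sigma N\ge1$, this implies $\sqrt{vN}\ge(NT)^{-1}$ for large $N$. By Lemma~\ref{lem:value} and Markov's inequality, $\phi(U)$ is within $\sqrt{vN}/16$ of $\phi^0+a_N\Pi(\tau\theta)$ with probability $1-o(1)$.

Combining these facts with Lemma~\ref{lem:near}, with probability $1-o(1)$ the utility $U$ is nearly monotone and
\[
\big\|\widehat\phi-\phi(U)\big\|^2\ge vN/256.
\]
By averaging, some fixed nearly monotone $U$ makes this inequality hold with probability at least $1/2$. Since $L=O(\log(NT))$, Theorem~\ref{thm:lower} follows after decreasing $c$ if necessary. \qed

\end{document}
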